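# Near-Optimal Query Complexity of Nonconvex Optimization with Multiple Black-Box Nonsmooth Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order ADMM minimizes a black-box smooth loss plus $k$ nonsmooth convex penalties, but it needs the penalties in explicit form. We determine the cost of this problem when the penalties are black boxes too. Let the loss be $L$-smooth, let each penalty act on $q$ rows of a known full-column-rank matrix of norm at most one, and let $\Delta$ be the initial gap. The loss is $G$-Lipschitz and each penalty is $G/\sqrt k$-Lipschitz. Put $T=L\Delta/\epsilon^2$ and $K=\min\{q,G^2/\epsilon^2\}$, and suppose that $L\Delta\le G^2$, $T\gtrsim\log(2kG/\epsilon)$ and $q\gtrsim\log^2(kT)$.

We prove that a randomized algorithm needs $\Theta(kKT)$ subgradient queries to come within $\epsilon/L$ of an $\epsilon$-stationary point. With function values alone, the complexity is $kqKT$ up to a factor $O(\log^3(kqT))$. The lower bounds force $\Omega(T)$ independent convex problems to be solved one after another in the same coordinates. For $k=1$ they show, in the same range, that weakly convex optimization in dimension $d\le G^2/\epsilon^2$ requires $\Omega(dT)$ subgradients or $\widetilde\Omega(d^2T)$ values.

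## 1 Introduction

Many learning problems combine a nonconvex loss with several structured penalties. When the loss is available only through its values, one can estimate its gradient by finite differences and pass the estimate to a splitting method. Huang et al. [2019] did this with the alternating direction method of multipliers (ADMM). They reported that $O(\epsilon^{-2})$ iterations give a stationarity residual $\epsilon$, as for gradient descent.

They motivate their methods by the case in which the whole objective is accessible only through its values. Their algorithms, however, solve an exact proximal subproblem for every penalty in every iteration. We study the fully black-box problem

$$\min_{x,\,y_1,\dots,y_k}\ f(x)+\sum_{j=1}^k\psi_j(y_j)\qquad\text{s.t.}\quad y_j=A_jx,\quad j\in[k].\tag{1}$$

Here $f:\mathbb R^d\to\mathbb R$ is smooth and nonconvex, each $\psi_j:\mathbb R^q\to\mathbb R$ is convex and nonsmooth, and only the matrices $A_j$ are known. Constraints of this form encode overlapping groups and graph-guided penalties.

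One can keep the $\epsilon^{-2}$ rate by solving a black-box convex problem in each iteration. But the penalties never change, and a long run stays in the same finite-dimensional space. The cost of learning them might therefore be paid far less often. Sampling might also reduce the dependence on $k$, as variance reduction does for smooth sums. We show that neither saving is possible in the worst case: the convex cost and the iteration count multiply. Table 1 compares our bounds with earlier ones.

| Problem | Reference | Subgradients | Values |
|---|---|---|---|
| Convex, $k=1$, high accuracy | Protasov 1996; Kerger 2026; Zhang et al. 2026 | | $\widetilde\Theta(q^2)$ |
| Convex, $k$ terms, high accuracy | Dong et al. 2022 | $\widetilde\Theta(kq)$ | |
| Weakly convex, $k=1$, unrestricted dimension | Davis and Drusvyatskiy 2019; Li and Pan 2026; Liu 2026 | $\Theta(G^2T/\epsilon^2)$ | |
| Problem (1) | This paper | $\Theta(kKT)$ | $\widetilde\Theta(kqKT)$ |

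*Table 1: Query complexities, with $T=L\Delta/\epsilon^2$ and $K=\min\{q,G^2/\epsilon^2\}$. The last row holds under Assumptions 1–4 and the conditions of Remark 2.*

### 1.1 Challenges and Contributions

There are two main **challenges**.

- The usual nonconvex lower bounds spend a new dimension on each step of a hidden chain. Here the chain may be much longer than the dimension. Coordinates must be reused without creating stationary points or revealing later parts of the chain.
- Restarting a cutting-plane method in every iteration loses a logarithmic factor. A matching algorithm must carry its information from one subproblem to the next, and must choose which penalty to query without inspecting all of them.

Our **contributions** are the following.

1. We give a primal-dual cutting method that uses $O(kq(T+\log(2kG/\epsilon)))$ subgradients, or $O(q)$ times as many values in expectation (Theorem 1).
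2. For $L\Delta\le G^2$, large $T$ and $q\gtrsim\log^2(kT)$, we prove that every randomized algorithm needs $\Omega(kKT)$ subgradients or $\widetilde\Omega(kqKT)$ values (Theorem 2). This is the main result.
3. We deduce dimension-dependent lower bounds for weakly convex optimization in the same range (Corollary 1).

## 2 Related Works

Huang et al. [2019] combine ADMM with SVRG, SAGA and a coordinate gradient estimator, under more general linear constraints than (1). Their analysis recovers the multiplier through a pseudoinverse, a step that is justified when the constraint matrix has full row rank. Nothing below relies on that analysis.

For one convex function, $\widetilde O(d^2)$ values suffice [Protasov, 1996; Lee et al., 2018]. Kerger [2026] proved a nearly matching deterministic lower bound, and Zhang et al. [2026] proved a randomized one. Our value lower bound uses the latter's random maximum of linear functions and their idea of tracking a posterior mean. We give a short proof of the form we need, at the cost of one more logarithm. For subgradients we use the classical hidden-sign instance [Nemirovski and Yudin, 1983; Braun et al., 2017].

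Dong et al. [2022] minimize a sum of $k$ convex functions of $q$ coordinates each with $\widetilde O(kq)$ subgradients. Our algorithm borrows their idea of using both inner and outer information to select the term to query.

For weakly convex functions, the subgradient method needs $O(G^2T/\epsilon^2)$ steps [Davis and Drusvyatskiy, 2019]. This is optimal when the dimension is unrestricted [Li and Pan, 2026; Liu, 2026]. Chain constructions for smooth functions go back to Carmon et al. [2020], and low-dimensional smooth problems were studied by Vavasis [1993] and Bubeck and Mikulincer [2020]. Xia and Yuan [2026] prove nonconvex zeroth-order lower bounds that are linear in $d$. We know of no earlier lower bound of order $d^2T$ values or $dT$ subgradients for weakly convex functions, nor of an analogue for $k$ penalties.

### 2.1 Notations

Let $[k]=\{1,\dots,k\}$, $p=kq$ and $a_+=\max\{a,0\}$. The matrix $A\in\mathbb R^{p\times d}$ stacks $A_1,\dots,A_k$. We write $\psi(y)=\sum_j\psi_j(y_j)$ and $F(x)=f(x)+\psi(Ax)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides logarithms.

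## 3 Preliminaries

**Definition 1.** A point $x$ is *$\epsilon$-nearly stationary* if some $\hat x$ satisfies $\|x-\hat x\|\le\epsilon/L$ and $\operatorname{dist}(0,\partial F(\hat x))\le\epsilon$.

This holds whenever the Moreau envelope of $F$ with parameter $1/(2L)$ has gradient norm at most $\epsilon$ at $x$. With a suitable multiplier, $(\hat x,A\hat x)$ is an exactly feasible $\epsilon^2$-approximate stationary point in the sense of Huang et al. [2019]. Their criterion also allows small constraint violations; our lower bounds concern Definition 1.

**Assumption 1.** $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** $f$ is $G$-Lipschitz, and each $\psi_j$ is convex and $G/\sqrt k$-Lipschitz. Hence $\psi$ is $G$-Lipschitz.

**Assumption 3.** $F(0)-\inf F\le\Delta$.

**Assumption 4.** $A$ has full column rank and $\|A\|\le1$. In particular, $d\le p$.

A *value query* returns the exact value of one of $f,\psi_1,\dots,\psi_k$ at a chosen point. A *first-order query* also returns one subgradient, and an algorithm must work for every valid choice of subgradients. Algorithms know $A,L,G,\Delta,\epsilon$. They may be adaptive and randomized, and computation between queries is free. Throughout, $\epsilon\le G$ and $T\ge1$.

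## 4 A Primal-Dual Cutting Method

Set
$$\eta=\frac{\epsilon}{40},\qquad \delta=\frac{\eta^2}{4L},\qquad R=\frac{2(25T+1)G}{L},\qquad U=16\sqrt k\,LR^2 .$$
Let $X\subset\mathbb R^d$ and $\Lambda\subset\mathbb R^p$ be the balls about the origin of radii $R$ and $G$.

A *probe* of $\psi_j$ at $y$ returns $\psi_j(y)$ and an affine function $l$, called a cut, such that
$$l\le\psi_j\ \text{ on the ball of radius }R,\qquad l(y)\ge\psi_j(y)-\delta/(4p).$$
One first-order query gives a probe. Lemma 2 obtains one from $O(q)$ values in expectation.

Let $M_j$ be the maximum of the cuts collected for $\psi_j$. Let $N_j(\lambda_j)$ be the maximum of $\langle\lambda_j,y\rangle-\psi_j(y)$ over its probed points $y$. These are lower models of $\psi_j$ and of its conjugate $\psi_j^*$.

The method keeps a center $c$ and an estimate $\hat g$ with $\|\hat g-\nabla f(c)\|\le\eta$. Coordinate central differences with a small enough step give $\hat g$ from $2d$ values. Define
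$$\varphi(x)=\langle\hat g,x-c\rangle+L\|x-c\|^2,$$
$$\mathcal P(x)=\varphi(x)+\sum_jM_j(A_jx),\qquad \mathcal D(\lambda)=\varphi^*(-A^\top\lambda)+\sum_jN_j(\lambda_j).$$

Given a tolerance $\tau$, put $\beta=4p/\tau$. Let $(x,\lambda)$ have density proportional to $e^{-\beta(\mathcal P(x)+\mathcal D(\lambda))}$ on $X\times\Lambda$, with mean $(\bar x,\bar\lambda)$. The *score* of penalty $j$ is
$$\sigma_j=\langle\bar\lambda_j,A_j\bar x\rangle-\mathbb E M_j(A_jx)-\mathbb E N_j(\lambda_j).$$
Scores require no queries. A large score guarantees that a probe will improve one of the two models, whatever the value of $\psi_j$ turns out to be.

**Algorithm 1: Primal-dual cutting method**

1. Set $c=0$, compute $\hat g$, and probe every penalty at $0$. Let $\tau$ be the smallest number $2^i\delta\ge U$ with $i$ an integer.
2. Compute $\bar x,\bar\lambda$ and the scores. Execute the first applicable line below, and repeat.
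   - **(a)** If some $\sigma_j>2/\beta$, probe that $\psi_j$ at $A_j\bar x$.
   - **(b)** If $\tau>\delta$, halve $\tau$.
   - **(c)** If $L\|\bar x-c\|>10\eta$, set $c=\bar x$ and recompute $\hat g$.
   - **(d)** Return $\bar x$.

## 5 Convergence Analysis

### 5.1 Upper Bounds

We analyze Algorithm 1 through the Lyapunov function
$$\Psi=\log\left(\frac1{\operatorname{vol}(X\times\Lambda)}\int_{X\times\Lambda}e^{-\beta(\mathcal P+\mathcal D)}\right).$$
Every probe in line (a) lowers $\Psi$ by a constant. All moves of the center together raise it by $O(pT)$.

**Theorem 1.** Under Assumptions 1–4, Algorithm 1 returns an $\epsilon$-nearly stationary point after $O(T)$ gradient estimates of $f$ and
$$O\big(kq\,(T+\log(2kG/\epsilon))\big)$$
probes. It thus uses that many first-order queries, or $O(kq^2(T+\log(2kG/\epsilon)))$ value queries in expectation.

When $q>G^2/\epsilon^2$, standard methods are better.

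**Proposition 1.** Under Assumptions 1–4, an $\epsilon$-nearly stationary point can be found with probability at least $2/3$ using $O(kG^2T/\epsilon^2)$ first-order queries or $O(kqG^2T/\epsilon^2)$ value queries.

**Remark 1.** The logarithm in Theorem 1 is additive, and the bound does not depend on the smallest singular value of $A$. The algorithm integrates explicit log-concave densities. We bound its queries only.

### 5.2 Lower Bounds

**Theorem 2.** There are absolute constants $C,c_*>0$ with the following property. Suppose that
$$L\Delta\le G^2,\qquad T\ge C,\qquad q\ge C\log^2(kT).$$
Consider a randomized algorithm that returns an $\epsilon$-nearly stationary point with probability at least $1/2$ on every instance satisfying Assumptions 1–4. Its worst-case number of queries is at least

1. $c_*\,kKT$ with first-order queries;
2. $c_*\,kqKT/\log^3(kqT)$ with value queries to the penalties, even if it has first-order access to $f$.

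The hard instances satisfy $A^\top A=I$ and $kq/2\le d\le kq$.

**Remark 2.** If the conditions of Theorem 2 hold and $T\ge\log(2kG/\epsilon)$, the upper and lower bounds agree up to a constant for subgradients and up to $O(\log^3(kqT))$ for values. With known penalties, proximal gradient steps need only $O(dT)$ values of $f$. Making the penalties black boxes therefore costs a factor $\widetilde\Theta(K)$ on these instances.

**Corollary 1.** Suppose that $L\Delta\le G^2$, $T\ge C$ and $d\ge C\log^2T$, for a large absolute constant $C$. Consider $G$-Lipschitz functions $F$ on $\mathbb R^d$ with $F+\frac L2\|\cdot\|^2$ convex and initial gap at most $\Delta$. Finding an $\epsilon$-nearly stationary point with probability $1/2$ requires $\Omega(\min\{d,G^2/\epsilon^2\}T)$ first-order queries, or $\Omega(d\min\{d,G^2/\epsilon^2\}T/\log^3(dT))$ value queries.

The hard instance follows the post-order traversal of a binary tree with $\Theta(T)$ leaves. Each non-root node has a secret *key*, and moving a block of coordinates close to that key lowers the objective on the node's whole subtree. Once a parent's key is held, the blocks of its descendants can be reused, as in tree pebbling [Paterson and Hewitt, 1970]. Two blocks per level suffice.

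At each leaf, every penalty presents a fresh convex problem, which we call a *lock*. Opening a lock reveals a *token*. The loss discloses the leaf's key only at points that carry more than half of its $k$ tokens.

## 6 Conclusions

In the range of Remark 2, problem (1) costs $\Theta(kKT)$ subgradients or $\widetilde\Theta(kqKT)$ values. The $\epsilon^{-2}$ rate survives without proximal operators, but at high accuracy each iteration then costs about $q^2$ values per penalty. Our lower bounds do not settle the ranges $q\ll\log^2(kT)$, $L\Delta\gg G^2$ or $d\ll kq$, nor the exact logarithmic factor for values.

## A Supplementary Materials

We use two classical facts [Brascamp and Lieb, 1976].

- **Prékopa's theorem.** Marginals of log-concave functions are log-concave.
- **The Brascamp–Lieb inequality.** Suppose that a density on an affine subspace is $e^{-a\|x\|^2/2}$ times a log-concave function. Then its covariance is at most $I/a$. Applying this to exponential tilts gives $\log\mathbb Ee^{\langle\theta,x-\mathbb Ex\rangle}\le\|\theta\|^2/(2a)$.

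Symbols introduced in each subsection are local to it.

### A.1 Theoretical Analysis of the Upper Bounds

**Lemma 1.** Let $V$ be continuous and convex on a convex body in $\mathbb R^n$, and consider the density proportional to $e^{-V}$. Then $\mathbb EV\le\min V+n$. Every continuous concave $Z$ satisfies $\Pr(Z\ge\mathbb EZ)\ge1/e$.

*Proof.* Translate so that $\min V=V(0)=0$. For $t\ge1$ we have $tV(x/t)\le V(x)$, so $t^n\int e^{-tV}\ge\int e^{-V}$. Differentiating at $t=1$ gives the first claim.

By Prékopa's theorem, $S(t)=\Pr(Z\ge t)$ is log-concave. Also $\Pr(S(Z)\le a)\le a$ for $a\in[0,1]$. Jensen's inequality gives $\log S(\mathbb EZ)\ge\mathbb E\log S(Z)\ge-1$. ∎

The next lemma is a self-checking form of the randomized finite differences of Lee et al. [2018].

**Lemma 2.** A probe at a point $y$ with $\|y\|\le R$ can be implemented with $O(q)$ value queries in expectation.

*Proof.* Draw $z$ uniformly from $y+[-r,r]^q$, where $r\le R/\sqrt q$. Compute
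$$\gamma_i=\frac{\psi_j(z+\mu e_i)-\psi_j(z-\mu e_i)}{2\mu},\qquad s_i=\frac{\psi_j(z+\mu e_i)+\psi_j(z-\mu e_i)-2\psi_j(z)}{2\mu}.$$
By convexity, the $i$-th coordinate of any subgradient at $z$ is within $s_i$ of $\gamma_i$. Hence
$$l(y')=\psi_j(z)+\langle\gamma,y'-z\rangle-3R\sum_is_i$$
is at most $\psi_j$ on the ball of radius $R$. Moreover, $l(y)\ge\psi_j(y)-2Gqr-3R\sum_is_i$.

Integrating the numerator of $s_i$ over $z_i$ leaves two boundary terms, each at most $G\mu^2$ in absolute value. Thus $\mathbb Es_i\le G\mu/(2r)$. Choose $r$ and then $\mu$ so small that, by Markov's inequality, $l(y)\ge\psi_j(y)-\delta/(4p)$ with probability at least $1/2$. This condition can be checked, so we repeat until it holds. ∎

Let $x^*$ minimize $\varphi(x)+\psi(Ax)$ over $\mathbb R^d$. There is $\lambda^*\in\partial\psi(Ax^*)\subset\Lambda$ with $-A^\top\lambda^*=\nabla\varphi(x^*)$. If $x^*\in X$, Fenchel's equality and the validity of the models give
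$$\mathcal P(x^*)+\mathcal D(\lambda^*)\le0.\tag{2}$$
Put $\mathrm{gap}=-\min_X\mathcal P-\min_\Lambda\mathcal D$ and $x(\lambda)=\nabla\varphi^*(-A^\top\lambda)$.

**Lemma 3.** Suppose that $x^*\in X$ and that all scores are at most $2/\beta$. Then
$$0\le\mathrm{gap}\le\tau,\qquad L\,\mathbb E\|x-x(\lambda)\|^2\le\tau,\qquad \|\bar x-x^*\|\le2\sqrt{\tau/L}.$$

*Proof.* By (2), $\mathrm{gap}\ge0$. Since $\varphi$ is quadratic,
$$\varphi(x)+\varphi^*(-A^\top\lambda)+\langle\lambda,Ax\rangle=L\|x-x(\lambda)\|^2.$$
The variables $x$ and $\lambda$ are independent, so Lemma 1 yields
$$\sum_j\sigma_j=L\,\mathbb E\|x-x(\lambda)\|^2-\mathbb E[\mathcal P+\mathcal D]\ \ge\ L\,\mathbb E\|x-x(\lambda)\|^2+\mathrm{gap}-\frac{2p}\beta .$$
The left side is at most $2p/\beta$. This proves the first two claims.

By (2), $\mathcal P(x^*)-\min\mathcal P\le\mathrm{gap}\le\tau$. By Jensen's inequality and Lemma 1, $\mathcal P(\bar x)-\min\mathcal P\le d/\beta\le\tau$. As $\mathcal P$ is $2L$-strongly convex, both points lie within $\sqrt{\tau/L}$ of its minimizer. ∎

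Let $c_0=0,c_1,\dots$ be the centers, followed by the output, and let $\hat g_t$ be the estimate at $c_t$. Let $x^*_{t+1}$ be the point $x^*$ for center $c_t$. Put $x^*_0=0$ and $\rho_t=L\|x^*_{t+1}-x^*_t\|$.

**Lemma 4.** The point $x^*$ always lies in $X$. Line (c) is executed at most $25T$ times, and these executions satisfy $\rho_t>8\eta$ and $\sum_t\rho_t^2\le L\Delta$. Any output is $\epsilon$-nearly stationary.

*Proof.* We argue by induction. Assume that $t\le25T$, $\|c_t\|\le2tG/L$ and $\|c_t-x^*_t\|\le\eta/L$. Optimality gives
$$\xi:=-\hat g_t-2L(x^*_{t+1}-c_t)\in\partial(\psi\circ A)(x^*_{t+1}).$$
Thus $\|x^*_{t+1}-c_t\|\le3G/(2L)$, and $x^*_{t+1}\in X$. When line (c) or (d) is reached, $\tau=\delta$. Lemma 3 then gives $\|c_{t+1}-x^*_{t+1}\|\le\eta/L$, and so $\|c_{t+1}\|\le2(t+1)G/L$.

Write $\xi=-\nabla f(x^*_t)-2L(x^*_{t+1}-x^*_t)+e$, where $\|e\|\le4\eta$. Smoothness of $f$ and convexity of $\psi$ imply
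$$\operatorname{dist}(0,\partial F(x^*_{t+1}))\le3\rho_t+4\eta,\qquad F(x^*_{t+1})\le F(x^*_t)-\frac{3\rho_t^2}{2L}+\frac{4\eta\rho_t}L .$$
In line (d), $\rho_t\le12\eta$, so the first bound is at most $\epsilon$. In line (c), $\rho_t>8\eta$, so $F$ decreases by at least $\rho_t^2/L$. Summing gives $\sum_{s\le t}\rho_s^2\le L\Delta$ and $t+1\le L\Delta/(64\eta^2)=25T$. This completes the induction. ∎

**Lemma 5.** Line (a) lowers $\Psi$ by at least $1/4$. Line (b) raises it by at most $4p$. Line (c) raises it by at most $\beta(\delta+8\rho_t^2/L)$.

*Proof.* (a) Let $y=A_j\bar x$ and let $l$ be the new cut. The function
$$Z=\beta\big[l(A_jx)-M_j(A_jx)+\langle\lambda_j,y\rangle-\psi_j(y)-N_j(\lambda_j)\big]$$
is concave, and $\mathbb EZ=\beta[\sigma_j+l(y)-\psi_j(y)]>1$. The probe raises $\beta(\mathcal P+\mathcal D)$ by at least $Z_+$. By Lemma 1, $e^\Psi$ is multiplied by at most $1-e^{-1}(1-e^{-1})<e^{-1/4}$.

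(b) Since $\mathcal P+\mathcal D\ge-\mathrm{gap}$, doubling $\beta$ raises $\Psi$ by at most $\beta\cdot\mathrm{gap}\le4p$.

(c) The function $\varphi$ changes by $\langle\theta,x\rangle$ plus a constant, where
$$\theta=\hat g_{t+1}-\hat g_t-2L(c_{t+1}-c_t),\qquad\|\theta\|\le3\rho_t+8\eta\le4\rho_t .$$
Consequently $\mathcal P+\mathcal D$ changes by $\langle\theta,x-x(\lambda)\rangle+\|\theta\|^2/(4L)$.

The map $x(\lambda)$ is affine, and $\varphi^*(-A^\top\lambda)=L\|x(\lambda)\|^2+\text{const}$. By Prékopa's theorem, the Brascamp–Lieb inequality applies with $a=2\beta L$ to both $x$ and $x(\lambda)$. By independence and Lemma 3, $\Psi$ rises by at most
$$\beta\|\theta\|\sqrt{\delta/L}+\frac{\beta\|\theta\|^2}{2L}-\frac{\beta\|\theta\|^2}{4L}\le\beta\Big(\delta+\frac{\|\theta\|^2}{2L}\Big).\qquad∎$$

**Proof of Theorem 1.** Constants added to $\psi_j$ cancel in $\mathcal P+\mathcal D$, so assume $\psi_j(0)=0$. The first cut satisfies $l(y)=2l(0)-l(-y)\ge-\delta/(2p)-G\|y\|/\sqrt k$. On $X\times\Lambda$ we therefore always have
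$$\Big|\sum_jM_j\Big|\le GR+\delta,\qquad 0\le\sum_jN_j\le2\sqrt k\,GR,$$
$$|\varphi|\le4GR+4LR^2,\qquad|\varphi^*|\le GR+\frac{9G^2}{4L}.$$
Hence $|\mathcal P+\mathcal D|\le U$, and initially $\Psi\le4p$.

Shrink $X\times\Lambda$ toward $(x^*,\lambda^*)$ by the factor $\delta/U$. By (2) and convexity, $\mathcal P+\mathcal D\le\delta$ on the resulting set. So at all times
$$\Psi\ge-4p-2p\log(U/\delta).$$
By Lemmas 4 and 5, the total increase of $\Psi$ is at most
$$4p\lceil\log_2(U/\delta)\rceil+\frac{4p}\delta(25T\delta+8\Delta).$$
Now $\Delta/\delta=O(T)$ and $\log(U/\delta)=O(\log(2kTG/\epsilon))$. Line (a) is therefore executed $O(p(T+\log(2kG/\epsilon)))$ times. Lemmas 2 and 4, together with $d\le p$, finish the proof. ∎

**Proof of Proposition 1.** We use the following result of Davis and Drusvyatskiy [2019]. For an $L$-weakly convex function with gap $\Delta$, and unbiased subgradients of second moment at most $\sigma^2$, $n$ stochastic subgradient steps give expected squared Moreau gradient $O(\sqrt{L\Delta\sigma^2/n})$. A full subgradient costs $k+1$ queries and has norm at most $2G$. Markov's inequality gives the first bound.

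For values, average each of $f,\psi_1,\dots,\psi_k$ over a ball of radius $\mu$ in its own space. For a $G'$-Lipschitz function on $\mathbb R^n$, the symmetric two-point estimator is unbiased for the averaged gradient and has second moment $O(nG'^2)$ [Shamir, 2017; Lin et al., 2022]. Use one estimate for each penalty and the mean of $k$ independent estimates for $f$. This costs $4k$ values and gives $\sigma^2=O(qG^2)$, because $d\le kq$.

The averaged objective is $L$-weakly convex and lies within $(1+\sqrt k)G\mu$ of $F$. By strong convexity, its proximal points converge uniformly to those of $F$ as $\mu\to0$. A small enough $\mu$ gives the second bound. ∎

### A.2 Theoretical Analysis of the Lower Bounds

We first build an instance in normalized units. Its integer parameters are a tree height $\ell$, a block dimension $m$, a lock dimension $q_0\ge3200$ and a lock size $1\le\kappa\le q_0/16$. Let $\zeta$ satisfy $\zeta\ge2^{-m}$.

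#### Locks

A *lock* is a random convex function $g$ on $\mathbb R^{q_0}$ with $g(0)=0$. It comes with an oracle and a fixed norm $\nu$ satisfying $\|z\|\le\nu(z)\le\sqrt\kappa\|z\|$. A query $z$ *opens* the lock if $g(z)\le-1$ and $\nu(z)\le5$. We require three properties.

- **(L1)** Except with probability $\zeta$, $g$ is $3\sqrt\kappa$-Lipschitz and some $z^*$ satisfies $\nu(z^*)\le3$ and $g(z^*)\le-3$.
- **(L2)** For each fixed $z$, $\Pr(g(z)>\nu(z))\le\zeta$.
- **(L3)** Any algorithm opens the lock within $Q$ queries with probability at most $1/16$.

**Lemma 6.**

1. There is a lock with a first-order oracle, with $Q=\lfloor\kappa/32\rfloor$ and $g\le\nu$ everywhere.
2. If $\zeta\ge\max\{2e^{-q_0/32},\kappa e^{-q_0/(8\kappa)}\}$, there is a lock with a value oracle and $Q=\lfloor\kappa q_0/(25600\log^2(e\kappa))\rfloor$.

*Proof of part 1.* Take independent uniform signs $s_1,\dots,s_\kappa$, and set
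$$g(z)=\sqrt\kappa\max_{i\le\kappa}s_iz_i,\qquad\nu(z)=\max\{\|z\|,\sqrt\kappa\|z\|_\infty\}.$$
Then $g\le\nu$, and $z^*=-3(s,0)/\sqrt\kappa$ gives (L1).

The oracle scans the indices $i\le\kappa$ in decreasing order of $|z_i|$, breaking ties by index. It stops at the first $i$ with $s_iz_i\ge0$. That index attains the maximum, and the oracle returns its value and gradient. If the scan never stops, the oracle uses the first maximizer.

Reveal all scanned signs to the algorithm. Each newly revealed sign stops the scan with conditional probability at least $1/2$. So $Q$ queries reveal at most $2Q$ signs in expectation. An opening query reveals all $\kappa$ signs, and Markov's inequality gives (L3).

*Proof of part 2.* Take independent standard Gaussian vectors $\xi_1,\dots,\xi_\kappa$, and set
$$g(z)=2\sqrt{\kappa/q_0}\,\max_i\langle\xi_i,z\rangle,\qquad\nu(z)=\|z\|.$$
The Gaussian tail bound gives (L2). Except with probability $2e^{-q_0/32}$, the matrix $\Xi$ with rows $\xi_i$ has all singular values in $[\frac12\sqrt{q_0},\frac32\sqrt{q_0}]$ [Davidson and Szarek, 2001]. The least-norm solution of $\langle\xi_i,z\rangle=-\frac32\sqrt{q_0/\kappa}$, $i\in[\kappa]$, then gives (L1).

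For (L3), give $\xi_i$ to player $i$. To answer a query $z$, the players speak in a fresh, public, uniformly random order. Each announces a bit saying whether $\langle\xi_i,z\rangle$ exceeds all earlier values in this scan, and announces the value if it does. The last announced value determines $g(z)$. Let $\omega\in\{0,1\}^{Q\kappa}$ be the string of bits and $|\omega|$ its number of ones. The $i$-th speaker sets a record with probability at most $1/i$, so
$$\mathbb E|\omega|\le Q\log(e\kappa).$$

Fix the orders and the algorithm's random seed for now. Let $\mathcal T$ be the transcript and let $Y=\mathbb E[\Xi\mid\mathcal T]$, with rows $Y_i$. Each message depends only on one vector and on earlier messages. By induction, the vectors stay conditionally independent, and a message changes only the speaker's conditional law. The posterior means of different players are thus centered martingales whose increments occur at disjoint times. It follows that
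$$\mathbb E\Big\|\sum_iY_i\Big\|^2=\mathbb E\|Y\|_F^2.\tag{3}$$

Fix a possible string $s$. Consider the run in which the bits are forced to equal $s$, while the requested values are announced truthfully. This run makes $|s|$ adaptive linear measurements of $\Xi$. Let $\Pi_s$ project onto the span of the measured functionals. By successive Gaussian conditioning, $\mathbb Ee^{\|\Pi_s\Xi\|_F^2/4}\le2^{|s|/2}$. Given the measurements, $(I-\Pi_s)\Xi$ is standard Gaussian on $\ker\Pi_s$.

Given those measurements, the event $\{\omega=s\}$ is a system of linear inequalities. Call its conditional probability $\pi$. On this event the forced and true runs coincide. The posterior is therefore a Gaussian restricted to a convex subset of an affine subspace, and has covariance at most $I$. Its mean is $Y=\Pi_s\Xi+v$ with $v\in\ker\Pi_s$. Jensen's inequality gives $e^{\|v\|_F^2}\le e^{\|v\|_F^2/2}/\pi$. Hence
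$$\mathbb E\big[\mathbf 1_{\omega=s}\,e^{\|Y\|_F^2/4}\big]\le\mathbb E\big[\sqrt\pi\,e^{\|\Pi_s\Xi\|_F^2/4}\big]\le2^{|s|/2}.$$
Multiply by $(\sqrt2\kappa)^{-|s|}$ and sum over $s$ to get
$$\mathbb E\big[e^{\|Y\|_F^2/4}(\sqrt2\kappa)^{-|\omega|}\big]\le(1+1/\kappa)^{Q\kappa}\le e^Q.$$
Apply Jensen's inequality, and then average over the orders and the seed. This gives $\mathbb E\|Y\|_F^2\le8Q\log^2(e\kappa)$.

Let $z$ be the first opening query among the first $Q$, or $0$ if there is none. By (3) and the covariance bound,
$$\mathbb E\Big\langle\sum_i\xi_i,z\Big\rangle^2\le25\big(8Q\log^2(e\kappa)+\kappa\big).$$
An opening query makes the square at least $\kappa q_0/4$. Its probability is thus at most $800Q\log^2(e\kappa)/(\kappa q_0)+100/q_0\le1/16$. ∎

#### The instance

**Tree and variables.** Number the nodes of a complete binary tree of height $\ell$ in post-order as $1,\dots,S$. The root is $S=2^{\ell+1}-1$, and its right child is $S-1$. Let $|t|$ be the height of $t$, with leaves at height $0$. Let $\operatorname{anc}(t)$ consist of $t$ and its ancestors, excluding the root. Define
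$$a_t=2^{3|t|/4},\qquad r_t=26\cdot2^{|t|/2},\qquad V_t=12\sum_{s<t}a_s.$$
Since $|t|\le|t-1|+1$, we have $6a_t\le11a_{t-1}$. Therefore
$$V_t-V_s\ge6a_t+a_s\qquad(s<t).\tag{4}$$
If $s$ lies in the subtree of $w$, and $w'$ is the parent of $w$, then
$$V_{w'}-V_s\le24\sum_{i=0}^{|w|}2^{|w|-i}2^{3i/4}\le151\cdot2^{|w|}.\tag{5}$$

The shared variable $u$ has $2\ell$ blocks in $\mathbb R^m$, one for each height below $\ell$ and each side, left or right. A non-root node $t$ uses the block $u_{[t]}$ of its height and side. For a block $B$, write $r_B$ for the common value of $r_t$.

Penalty $j$ also has private variables $z_j\in\mathbb R^{q_0}$ and $v_j\in\mathbb R^m$. Put
$$x=\Big(u,\ \frac{(z_1,v_1)}{\sqrt k},\dots,\frac{(z_k,v_k)}{\sqrt k}\Big),\qquad A_jx=\frac{(u,z_j,v_j)}{\sqrt k}.$$
Then $A^\top A=I$ and $q=q_0+(2\ell+1)m$.

**Secrets.** Draw the following independently, with all balls centered at the origin of $\mathbb R^m$:

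- for each non-root node $t$, a key $\pi_t$ uniform in the ball of radius $4r_t$;
- for each leaf $t$ and each $j\in[k]$, a lock $g_{t,j}$ and a token $\pi_{t,j}$ uniform in the ball of radius $3$.

Call the draw *good* if all of the following hold:

- keys sharing a block $B$ are more than $2r_B$ apart;
- tokens with the same $j$ are more than $1$ apart;
- every lock satisfies (L1), with witness $z^*_{t,j}$;
- $g_{s,j}(z^*_{t,j})\le3$ for all leaves $s\ne t$ and all $j$.

By volume comparison, (L1), (L2) and independence, the draw is good with probability $1-O(kS^2\zeta)$.

**Pieces.** Each key defines a well $b_t$ and a hint $h_t$:
$$b_t(u)=\big(r_t-\|u_{[t]}-\pi_t\|\big)_+^2,\qquad h_t(u)=a_t\left[1-\Big(1-\frac{\|u_{[t]}-\pi_t\|^2}{100r_t^2}\Big)_+^2\right].$$
The hint takes values in $[0,a_t]$, is $(a_t/r_t)$-Lipschitz, and has a $1$-Lipschitz gradient. It is nondecreasing in $\|u_{[t]}-\pi_t\|$. Its slope is at least $a_t/(60r_t)$ when this distance lies in $[r_t/2,9r_t]$.

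Define
$$W_j=\max\Big\{\nu(z_j),\ \|v_j\|,\ \max_{s\text{ leaf}}g_{s,j}(z_j)\Big\}-4,$$
$$E_{t,j}=\begin{cases}\max\{g_{t,j}(z_j)+2,\ W_j,\ \|v_j-\pi_{t,j}\|/8\}&\text{if $t$ is a leaf},\\ (W_j)_+&\text{if }t=S,\\ (W_j)_++h_t(u)&\text{otherwise},\end{cases}$$
$$P_{t,j}=E_{t,j}-V_t-\sum_{w\in\operatorname{anc}(t)}b_w(u).$$
The definitions give
$$(W_j)_+\le E_{t,j}\le(W_j)_++6a_t.\tag{6}$$

**Gate.** Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ up to radius $1/4$ and to $0$ beyond radius $1/2$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$, equal to $0$ up to $1/2$ and to $1$ from $3/4$ on. Set
$$\varrho_t=\frac1k\sum_j\chi(v_j-\pi_{t,j}),\qquad\Gamma(x)=\sum_{t\text{ leaf}}\vartheta(\varrho_t)\,h_t(u).$$
For a good draw, $\sum_t\varrho_t\le1$. At each point, at most one summand therefore contributes to $\Gamma$ and its derivatives. A unit direction in $x$ satisfies $\frac1k\sum_j\|\dot v_j\|^2\le1$, so the first two derivatives of $\varrho_t$ along it are bounded by absolute constants. Thus $\Gamma$ and $\nabla\Gamma$ are $C_1$-Lipschitz for an absolute $C_1\ge1$. Put $\alpha=1/(3120\cdot122\,C_1)$.

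**Objective.** For each block $B$, write $\rho=\|u_B\|$ and let
$$H_B=2\rho^2-2(\rho-15r_B)_+^2+(\rho-5r_B)_+,$$
$$J_B=2\rho^2-4(\rho-15r_B)_+^2+2(\rho-30r_B)_+^2 .$$
The instance is
$$f(x)=\alpha\Gamma(x)-\sum_BJ_B,\qquad\psi_j(A_jx)=\frac1k\Big(\max_tP_{t,j}+\sum_BH_B\Big).$$
Consequently,
$$F=\frac1k\sum_j\max_tP_{t,j}+\alpha\Gamma+\sum_B(H_B-J_B).\tag{7}$$
The term $H_B-J_B$ vanishes for $\rho\le5r_B$ and has radial slope at least $1$ beyond that radius.

**Lemma 7.** For a good draw, $f$ is $5$-smooth and $O(2^{\ell/2})$-Lipschitz. Each $\psi_j$ is convex and $O((2^{\ell/2}+\sqrt\kappa)/\sqrt k)$-Lipschitz. Also $F(0)-\inf F=O(2^\ell)$.

*Proof.* Each $J_B$ is $4$-smooth in its own block. Every function of block $B$ above is $O(r_B)$-Lipschitz, and $\sum_Br_B^2=O(2^\ell)$. Each piece contains at most one well and one hint per block. This gives the smoothness and Lipschitz bounds.

The function $\rho\mapsto\rho^2-(r-\rho)_+^2$ is convex and nondecreasing on $[0,\infty)$. Hence $\|u_{[w]}\|^2-b_w$ is convex, and so is $\|u_{[w]}\|^2+h_w$. For a node $w$ using block $B$, it follows that $H_B-b_w$ and $H_B-b_w+h_w$ are convex on $\{\|u_B\|<15r_B\}$. On $\{\|u_B\|>14r_B\}$ they differ from the convex function $H_B$ by a constant. They are thus locally convex everywhere, and hence convex. The private part of each piece is convex too, so $\psi_j$ is convex.

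Finally, the root piece and (5) give $F\ge-V_S\ge-76\cdot2^\ell$. By (4) and (6), $F(0)\le7$. ∎

#### Absence of stationary points

**Lemma 8.** For a good draw, every $x$ with $b_{S-1}(u)=0$ satisfies $\operatorname{dist}(0,\partial F(x))\ge c_0$, where $c_0=\alpha/(1560\cdot122)$.

*Proof.* Every $\xi\in\partial F(x)$ satisfies $\langle\xi,\dot x\rangle\le F'(x;\dot x)$. It suffices to find a direction of norm at most $122$ along which the derivative is at most $-\alpha/1560$.

Suppose first that $\|u_B\|>5r_B$ for some block. Move that block radially inward at unit speed. Its wells vanish nearby and its hints do not increase, so (7) gives derivative at most $-1$. From now on, assume that $\|u_B\|\le5r_B$ for every block. We will only move blocks toward keys, so the last sum in (7) stays zero.

Call a node $s$ *active* if $P_{s,j}=\max_wP_{w,j}$ for at least one $j$. Let $t$ be the largest active node.

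*Step 1: the keys above an active node have room to move.* Let $s$ be active in penalty $j$. Let $w\in\operatorname{anc}(s)$ have parent $w'$. From $P_{w',j}\le P_{s,j}$, (5) and (6),
$$b_w\le V_{w'}-V_s+6a_s\le157\cdot2^{|w|}<(r_w/2)^2.$$
Therefore
$$\|u_{[w]}-\pi_w\|>r_w/2.\tag{8}$$

*Step 2: the keys of completed subtrees are held.* The nodes $1,\dots,t-1$ split into maximal complete subtrees. Let $\mathcal F$ be the set of their roots. It consists of the children of $t$, if any, and the left siblings of those nodes of $\operatorname{anc}(t)$ that are right children. Every $w\in\mathcal F$ has $|w|\ge|t|-1$. The nodes of $\mathcal F\cup\operatorname{anc}(t)$ use pairwise different blocks.

For $w\in\mathcal F$ we have $\operatorname{anc}(w)\setminus\{w\}\subset\operatorname{anc}(t)$. Take a penalty $j$ in which $t$ is active. Then $P_{w,j}\le P_{t,j}$, (4) and (6) give
$$b_w\ge V_t-V_w-6a_t\ge a_w\qquad(w\in\mathcal F).\tag{9}$$
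In particular $t\ne S$, because $b_{S-1}=0$.

*Step 3: the direction.* Move $u_{[t]}$ toward $\pi_t$ at speed $2^{-|t|/4}$. For each $w\in\mathcal F$ whose subtree contains an active node, move $u_{[w]}$ toward $\pi_w$ at speed $34\cdot2^{-|w|/8}$. These directions exist by (8). If $t$ is a leaf, also set
$$(\dot z_j,\dot v_j)=\frac{(z^*_{t,j},\pi_{t,j})-(z_j,v_j)}{1+E_{t,j}}\qquad(j\in[k]).$$
Keep all other variables fixed. Since $\|z_j\|,\|v_j\|\le E_{t,j}+4$, each private velocity has norm at most $14$. Thus
$$\|\dot x\|^2\le1+2\cdot34^2\sum_{i\ge0}2^{-i/4}+14^2\le122^2.$$

Suppose that $t$ is a leaf. At the target $(z^*_{t,j},\pi_{t,j})$ we have $W_j\le-1$, $E_{t,j}=0$, and $E_{s,j}\le5$ for every leaf $s$. Convexity gives
$$E_{t,j}'\le-\frac{E_{t,j}}{1+E_{t,j}},\qquad\big((W_j)_+\big)'\le0,\qquad E_{s,j}'\le5\quad\text{for leaves }s.\tag{10}$$
The last two bounds hold trivially if $t$ is not a leaf.

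*Step 4: earlier active pieces decrease.* Let $s<t$ be active, and let $w$ be the unique node of $\mathcal F\cap\operatorname{anc}(s)$. We bound the derivative of each term of $P_{s,j}$.

- By (9), $-b_w$ contributes at most $-2\sqrt{a_w}\cdot34\cdot2^{-|w|/8}=-68\cdot2^{|w|/4}$.
- Any other well in the block of a node of $\mathcal F$ vanishes nearby, by (9) and the separation of keys.
- At most one well lies in the block of $t$. It contributes at most $2r_t2^{-|t|/4}=52\cdot2^{|t|/4}\le62\cdot2^{|w|/4}$.
- All remaining wells lie in blocks that do not move.
- The term $E_{s,j}$ contributes at most $\max\{5,34a_s/r_s\}\le5\cdot2^{|w|/4}$.

Hence $P_{s,j}'\le-1$.

*Step 5: conclusion.* No well in $P_{t,j}$ becomes shallower, so $P_{t,j}'\le E_{t,j}'$. The distance from $u_{[t]}$ to $\pi_t$ lies in $[r_t/2,9r_t]$, so $h_t'\le-1/1560$. Also $|\alpha\Gamma'|\le1/3120$. There are three cases.

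- If $t$ is not a leaf, every active piece has derivative at most $-1/1560$. Then $F'\le-1/3120$.
- Suppose that $t$ is a leaf and $\|v_j-\pi_{t,j}\|>1/4$ for at least $k/4$ indices $j$. For these indices $E_{t,j}>1/32$. By (10) and Step 4, their maxima have derivative at most $-1/33$, and the other maxima do not increase. Then $F'\le-1/132+1/3120$.
- Otherwise $t$ is a leaf and $\varrho_t>3/4$, so $\Gamma=h_t$ near $x$. No maximum increases, and $F'\le-\alpha/1560$. ∎

#### The cost of finding the last key

**Lemma 9.** Suppose that an algorithm makes $n<2^\ell k(Q+1)/4$ queries to the random instance. It has first-order access to $f$, and the same type of access to the penalties as the lock oracle provides. For a suitable choice of subgradients, its output satisfies
$$\|u_{[S-1]}-\pi_{S-1}\|\le2r_{S-1}$$
with probability at most $\frac14+O((n+1)kS\zeta)$.

*Proof.* In the first-order case $g_{s,j}\le\nu$, so $W_j$ does not depend on any secret. The oracle for $\psi_j$ selects the first maximizing piece and, at a leaf, the first maximizing term of $E_{t,j}$. It uses the lock oracle for a lock. For the other convex terms it uses least-norm subgradients, treating the whole $u$-part of the piece plus $\sum_BH_B$ as one term. This gives a valid subgradient of $\psi_j$.

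*An ideal game.* The game has one phase for each leaf $t$, in increasing order. In phase $t$, queries are answered from the formulas above after deleting:

- all pieces with index greater than $t$;
- all wells $b_w$ with $w\ge t$;
- all locks $g_{s,j}$ with $s>t$ from $W_j$;
- all summands of $\Gamma$ with index at least $t$.

A query to $\psi_j$ makes one query to the lock $g_{t,j}$. The phase ends once at least $k/2$ of its locks have been opened. We extend the algorithm arbitrarily to transcripts on which it is undefined.

Until lock $(t,j)$ is opened, the answers in phase $t$ do not depend on its token. Indeed, suppose that the token term attains the maximum in $E_{t,j}$. Then $\|v_j\|-4\le(\|v_j\|+3)/8$, so $\|v_j\|\le5$ and the token term is at most $1$. It follows that $g_{t,j}(z_j)\le-1$ and $\nu(z_j)\le5$, so the query opens the lock.

*The ideal game is slow.* Call a lock *cheap* if it is opened within its first $Q$ queries. Condition on the seed and on all other secrets. Until the end of its phase, the game accesses this lock only through its oracle. By (L3), it is cheap with probability at most $1/16$.

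By Markov's inequality, with probability at least $3/4$ there are at most $2^\ell k/4$ cheap locks. Finishing all phases requires opening at least $2^\ell k/2$ locks, which then takes at least $2^\ell k(Q+1)/4$ queries. So with probability at least $3/4$, the output is produced during some phase.

*The two games agree.* Treat the output as one more query. A query made in phase $t$ is *lucky* if the coordinates it specifies satisfy one of these conditions:

1. $\|u_{[w]}-\pi_w\|\le2r_w$ for some non-root $w\ge t$;
2. $g_{s,j}(z_j)>\nu(z_j)$ for some leaf $s>t$;
3. $\|v_j-\pi_{s,j}\|\le1$, where either $s>t$, or $s=t$ and lock $(t,j)$ has not yet been opened.

In each condition, the secret concerned has not been used by the ideal game. The event that it is still unused, and the query made on that event, depend only on the seed and the other secrets. By volume comparison or (L2), each secret makes a given query lucky with probability at most $\zeta$. So some query is lucky with probability $O((n+1)kS\zeta)$.

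At a query that is not lucky, the deleted wells vanish nearby and $W_j$ has its true value. Every node of $\operatorname{anc}(t)$ has index at least $t$. For $s>t$, (4) and (6) therefore give
$$P_{s,j}\le(W_j)_++6a_s-V_s<(W_j)_+-V_t\le P_{t,j}.$$
Thus the ideal answer for $\psi_j$ is the true one.

For a query to $f$, we have $\varrho_s=0$ nearby for all leaves $s>t$. We also have $\varrho_t<1/2$ nearby, because fewer than $k/2$ locks are open. So the ideal value and gradient of $f$ are true as well.

Without lucky queries, the real and ideal runs coincide. Every leaf has index at most $S-1$, so an output that is not lucky is more than $2r_{S-1}$ from that key. ∎

**Proof of Theorem 2.** Let $c_1>0$ be a small absolute constant, and take $C$ large in terms of $c_1$. Choose $\ell$ with $c_1T/2<2^\ell\le c_1T$. Put
$$\zeta=(kqT)^{-3},\qquad m=\lceil\log_2(1/\zeta)\rceil,\qquad q_0=q-(2\ell+1)m.$$
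The assumption $q\ge C\log^2(kT)$ gives $q_0\ge\max\{q/2,3200\}$ and $2e^{-q_0/32}\le\zeta$. For parts 1 and 2, respectively, set
$$\kappa=\lfloor c_1K\rfloor,\qquad\kappa=\left\lfloor c_1\min\Big\{\frac{G^2}{\epsilon^2},\frac q{\log(kqT)}\Big\}\right\rfloor .$$
Both are at least $1$, because $G^2/\epsilon^2\ge T\ge C$ and $q/\log(kqT)$ is large. The hypotheses of Lemma 6 hold in each case.

Put $s=10\epsilon/(c_0L)$, and replace each of $f,\psi_1,\dots,\psi_k$ by $Ls^2/5$ times its value at the argument divided by $s$. By Lemma 7, the smoothness constant becomes $L$ and the gap becomes $O(2^\ell\epsilon^2/L)$. Assumption 2 holds with a constant of order $\epsilon(2^{\ell/2}+\sqrt\kappa)$ in place of $G$. Since $L\Delta\le G^2$, a small enough $c_1$ makes every good draw satisfy Assumptions 1–4.

By Lemma 8, every point outside the rescaled well of node $S-1$ has $\operatorname{dist}(0,\partial F)\ge2\epsilon$. Also $\epsilon/L\le s\,r_{S-1}$. For a good draw, an $\epsilon$-nearly stationary output must therefore satisfy the event in Lemma 9.

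Suppose that the algorithm makes fewer than $2^\ell k(Q+1)/4$ queries. The error term in Lemma 9 and the probability of a bad draw are both $O(1/(kqT))$. Conditioned on a good draw, the algorithm then succeeds with probability less than $1/2$. The same holds for some fixed good instance, which is a contradiction. Substituting the two values of $Q$ from Lemma 6 gives the stated bounds.

Finally, $d=2\ell m+k(q_0+m)$ lies between $kq/2$ and $kq$. ∎

**Proof of Corollary 1.** Apply Theorem 2 with $k=1$, $q=d$ and parameters $G/2$ and $\Delta/4$. The hard instances have $A=I$. Their objective $f+\psi_1$ is $G$-Lipschitz and $L$-weakly convex. One query to it is simulated by one query to each summand. ∎
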